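# Nearly Linear Query Complexity at the Optimal Ratio for Non-Monotone Finite-Sum Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a sum of $N$ nonnegative submodular functions on $n$ elements under a cardinality constraint. The components need not be monotone, and each query evaluates one component on one set. Let $\alpha^*\ge 0.401$ be the optimal approximation ratio for algorithms that make $2^{o(n)}$ queries to the whole sum. We prove that ratio $\alpha^*-\varepsilon$ is attained with $O(N\log(N/\varepsilon))+n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ component queries. For fixed $\varepsilon$, this is optimal in the worst case up to logarithmic factors. Already for $N=1$, it shows that nearly linear and subexponential query budgets have the same approximation threshold. The proof converts every attainable ratio into a linear inequality in gradients of the multilinear extension, and estimates those gradients by a sketch that tolerates marginals of both signs. The general result bounds queries and not running time. Two explicit inequalities give polynomial-time algorithms with the same query bound, with ratio $1/\mathrm e-\varepsilon$ under a cardinality constraint and the optimal ratio $1/2-\varepsilon$ without one.

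## 1. Introduction

We consider the problem

$$
\max_{S\subseteq V,\ |S|\le k}\ f(S):=\sum_{i=1}^N f_i(S),\tag{1}
$$

where $|V|=n$ and each $f_i$ is nonnegative and submodular. In data summarization and recommendation, each component corresponds to a data point or a user. Diversity terms and cut terms make the components non-monotone. Since one evaluation of $f$ requires a pass over the data, we measure cost by the number of evaluations of individual components.

Two questions about this cost have remained open. First, must $N$ and $n$ multiply? Even a linear-query algorithm for $f$ makes $Nn$ component queries. Importance sampling reduces the number of components, but computing its weights from singleton values also takes $Nn$ queries. One may try to test many elements at once, but positive and negative marginals can then cancel.

Second, does a small query budget force a worse approximation ratio? For $N=1$, the best published ratio we know of with nearly linear queries for all $k$ is $1/\mathrm e-\varepsilon$, whereas polynomially many queries give $0.401$. The optimal ratio is unknown, so accelerating a particular algorithm cannot settle the question.

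We answer both questions in the negative. Every attainable ratio is attainable, up to $\varepsilon$, with $\widetilde O_\varepsilon(N+n)$ component queries.

### 1.1. Related Work

**Table 1.** Component queries for problem (1). A query to $f$ is charged $N$.

| Method | Setting | Ratio | Queries |
|---|---|---|---|
| Schwartzman (2024) | monotone | $1-1/\mathrm e-\varepsilon$ | $O(Nn)+\widetilde O_\varepsilon(k^2n^2)$ |
| Buchbinder et al. (2015) | $k=n$ | $1/2$ | $O(Nn)$ |
| Buchbinder et al. (2017) | any $k$ | $1/\mathrm e-\varepsilon$ | $O_\varepsilon(Nn)$ |
| Tukan et al. (2024) | any $k$ | $0.385$ | $O(N(n+k^2))$ |
| Buchbinder and Feldman (2024) | any $k$ | $0.401$ | $N\,\mathrm{poly}(n)$ |
| **Corollary 1** | any $k$ | $\alpha^*-\varepsilon$ | $\widetilde O_\varepsilon(N+n)$ |
| **Corollary 2** | $k=n$ | $1/2-\varepsilon$ | $\widetilde O_\varepsilon(N+n)$ |

Rafiey and Yoshida (2022) introduced sparsification of submodular sums, and Bao et al. (2026) obtained sparsifiers of nearly optimal size. Schwartzman (2024) analyzed a mini-batch greedy method for monotone components. Its worst-case guarantee uses $O(Nn)$ preprocessing queries, which he avoids under smoothed input models.

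Feige et al. (2011) proved that beating $1/2$ without constraints requires exponentially many queries. Vondrák (2013) generalized their argument to the symmetry gap method. For cardinality constraints, hardness is known at $0.478$ (Qi 2022) and at $8/17$ (Feldman and Kuhnle 2026). Our Lemma 6 is a version of Vondrák's argument. Deriving an optimal algorithm from a hardness construction, without determining the ratio, is in the spirit of Raghavendra (2008).

Linear inequalities of the kind we call certificates underlie non-oblivious search (Filmus and Ward 2014, Zhang et al. 2022) and upper-linearizability (Pedramfar and Aggarwal 2024). Lu et al. (2026) and Aggarwal and Lu (2026) develop this approach for non-monotone objectives. Those works construct particular inequalities. We prove that such an inequality exists for every attainable ratio, with polylogarithmic coefficients.

Our estimator adapts the median sketches of Charikar et al. (2002) and Cormode and Muthukrishnan (2005) to a nonlinear oracle. Our update combines the weighted entropy of Bubeck et al. (2019) with an optimistic bonus, as in Auer et al. (2002).

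### 1.2. Contributions

- **Completeness of linear certificates.** The optimal ratio has a certificate of size $\mathrm{poly}(\log n,1/\varepsilon)$. The main step is a symmetry gap construction that tolerates inverse-polylogarithmic asymmetry, even when $k\ll n$.
- **An additive query bound for non-monotone sums.** Any such certificate yields an algorithm with $\widetilde O_\varepsilon(N+n)$ component queries. A lower bound of $\Omega(N+n/\log n)$ holds for $k\ge n/2$.
- **Explicit algorithms.** We obtain ratios $1/2-\varepsilon$ for $k=n$ and $1/\mathrm e-\varepsilon$ for all $k$ in polynomial time.

## 2. Preliminary

### 2.1. Notation and Assumption

**Assumption 1.** Each $f_i:2^V\to\mathbb R_{\ge0}$ is submodular. A query $(i,S)$ returns $f_i(S)$, for any $S\subseteq V$.

Throughout, $n\ge2$, $1\le k\le n$, $1/\varepsilon\ge10$ is an integer, and $\ell=\ln(n/\varepsilon)$. We write $\mathrm{OPT}=\mathrm{OPT}(f)$ for the value of (1). Marginals are $f(U\mid R)=f(R\cup U)-f(R)$, so $f(e\mid R)=0$ for $e\in R$. We put $a^\pm=\max\{\pm a,0\}$. The product $\odot$, absolute values, and inequalities between vectors or matrices are entrywise.

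**Definition 1.** A ratio $\alpha$ is *attainable* if some randomized algorithm, for every $n$, $k$ and nonnegative submodular $f$, makes $2^{o(n)}$ queries to $f$ and returns a feasible $S$ with $\mathbb E f(S)\ge\alpha\,\mathrm{OPT}$. Its computation is unrestricted. Let $\alpha^*$ be the supremum of the attainable ratios.

Buchbinder and Feldman (2024) give $\alpha^*\ge0.401$.

### 2.2. Multilinear Extension

For $z\in[0,1]^n$, the notation $R\sim z$ means that $R$ contains each $e$ independently with probability $z_e$. The multilinear extension $F(z)=\mathbb E f(R)$ satisfies

$$
\nabla^2F\le0,\qquad \mathbb E f(e\mid R)=(1-z_e)\,\partial_eF(z).
$$

In particular, $F$ is concave along nonnegative directions. We use the sets

$$
\mathcal P=\{z\in[0,1]^n:\|z\|_1\le k\},\qquad
\mathcal X=\{x\in\mathcal P:x\ge(\varepsilon k/n)\mathbf 1\},\qquad
\mathcal O=\{o\in[0,1]^n:\|o\|_1\le2k\}.
$$

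We need three known facts about nonnegative submodular $f$.

- **(F1)** Randomized pipage rounding turns $w\in\mathcal P$ into a feasible $S$ with $\mathbb Ef(S)\ge F(w)$, in polynomial time and without queries (Călinescu et al. 2011, Vondrák 2013).
- **(F2)** Any random set $R$ with inclusion probabilities $z_e$ satisfies $\mathbb Ef(R)\ge\int_0^1f(\{e:z_e\ge t\})\,dt$ (Lovász 1983).
- **(F3)** $F(\tfrac12\mathbf 1)\ge\tfrac14\max_Sf(S)$ (Feige et al. 2011).

The following standard consequences are proved in Appendix A.

**Lemma 1.** *Let $f$ be nonnegative and submodular.*

*(a) For any $R$ and disjoint $U_1,\dots,U_b$, we have $\sum_jf(U_j\mid R)^-\le f(R)$.*

*(b) For $z\in[0,1)^n$ and $R\sim z$,*
$$\sum_e\frac{z_e}{1-z_e}\,\mathbb Ef(e\mid R)^+\le F(z),\qquad\sum_e\mathbb Ef(e\mid R)^-\le F(z).$$

*(c) $F(z)\le\max\{1,\|z\|_1/k\}\,\mathrm{OPT}$.*

*(d) If $o\in[0,1]^n$, $p,p'\in[0,1]$ and $(1-p)o\le z\le o+p'(\mathbf 1-o)$, then $F(z)\ge(1-p-p')F(o)$.*

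## 3. Sketched Certificate Framework

### 3.1. Algorithm Development

The algorithm maintains a point $x\in\mathcal X$, which we view as a forecast of the optimal set. A certificate states that either a feasible point derived from $x$ is good, or a weighted gradient reveals an error in the forecast.

**Definition 2.** Fix $L\ge1$ and put $q=k/(nL)$. A *test at $x$* is a pair $(z,\omega)\in\mathbb R^n\times\mathbb R^n$ such that, for all $e$,

$$
q\le z_e\le1-\varepsilon,\qquad|\omega_e|\le1,\qquad|\omega_e|\,x_e\,(1+\|z\|_1/k)\le z_e.\tag{2}
$$

An *$(\alpha,L)$-certificate at $x$* is a distribution $\mathcal C_x$ over triples $(w,z,\omega)$, with $w\in\mathcal P$ and $(z,\omega)$ a test, such that every nonnegative submodular $f$ and every $o\in\mathcal O$ satisfy

$$
\mathbb EF(w)+L\langle g(x),o-x\rangle\ge\alpha F(o)-11\varepsilon\,\mathrm{OPT}(f),
\qquad g(x):=\mathbb E[\omega\odot\nabla F(z)].\tag{3}
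$$

The distribution does not depend on $f$, so choosing it costs no queries. Two further ingredients turn certificates into an algorithm.

- **Sampling components and marginals together.** Suppose $f_i\le M_i$, and let $W=\sum_iM_i$. Draw $(z,\omega)$ from $\mathcal C_x$ and $R\sim z$. Draw $i$ with probability $M_i/W$, and draw $\theta$ uniformly from $(0,M_i)$. Define
$$
X_e=\frac{W\omega_e}{1-z_e}\,\mathrm{sign}\big(f_i(e\mid R)\big)\,\mathbf 1\{|f_i(e\mid R)|>\theta\}.\tag{4}
$$
Then $\mathbb EX=g(x)$. Only marginals exceeding $\theta$ in absolute value are needed, and Lemma 2 finds them without scanning $V$.

- **Tracking coordinate scales.** The entries of $g(x)$ can have very different sizes. We keep a scale $\lambda_e$ for each element and ignore an estimate when its magnitude bound exceeds that scale. Updates use the divergence
$$
D_\lambda(o\,\|\,x)=\sum_e\lambda_e\big(o_e\ln(o_e/x_e)-o_e+x_e\big).
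$$

**Algorithm 1 (Sketched certificate ascent).** Set $\eta=\varepsilon^2/(20L)$, $\beta=\eta^2/\ell$ and $J=\lceil5\ell/(\beta\varepsilon)\rceil$.

1. Let $M_i$ be $8$ times the largest value of $f_i$ on $\lceil7\ln(N/\varepsilon)\rceil$ uniformly random sets. Put $W=\sum_iM_i$. If $W=0$, return $\emptyset$.
2. Let $\hat F_0$ be the mean of $32n/\varepsilon$ independent copies of $Wf_i(R)/M_i$, where $i$ has probability $M_i/W$ and $R\sim q\mathbf 1$. Put
$$\tau=\frac{\hat F_0}{k}+\frac{W}{32n},\qquad B=\Big\lceil\frac{3W}{\varepsilon\eta^2\tau}\ln\frac{4nJ}{\varepsilon}\Big\rceil.$$
3. Set $x_1=(k/n)\mathbf 1$ and $\lambda_1=\tau\mathbf 1$.
4. For $t=1,\dots,J$:
   - Compute $B$ independent copies of (4) at $x_t$, using Lemma 2 with $\delta=\varepsilon/(JB)$.
   - Let $\hat g_t$ be the mean of the vectors $X$, and let $\hat G_t$ be $\tau\mathbf 1$ plus the mean of the vectors $|X|$.
   - Put $A_t=\{e:\hat G_{t,e}\le\lambda_{t,e}\}$ and $c_t=\min\{\hat G_t,\lambda_t\}$.
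   - Put $h_t=\hat g_t\odot\mathbf 1_{A_t}+3\eta c_t$ and $\lambda_{t+1}=\lambda_t+\beta c_t$.
   - Put $\tilde x_e=x_{t,e}\exp(\eta h_{t,e}/\lambda_{t+1,e})$ and $x_{t+1}=\arg\min_{x\in\mathcal X}D_{\lambda_{t+1}}(x\,\|\,\tilde x)$.
5. Choose $t\le J$ uniformly, draw $w$ from $\mathcal C_{x_t}$, and round it by (F1).

### 3.2. Complexity Analysis

#### 3.2.1. Analysis for the Optimal Ratio

**Theorem 1.** *Let Assumption 1 hold, and suppose that every $x\in\mathcal X$ has an $(\alpha,L)$-certificate, with $0\le\alpha\le1$. There is a budget of*
$$O(N\log(N/\varepsilon))+n\cdot\mathrm{poly}(L,\ell,1/\varepsilon)$$
*component queries such that Algorithm 1, returning $\emptyset$ if the budget runs out, satisfies $\mathbb Ef(S)\ge(\alpha-22\varepsilon)\mathrm{OPT}$.*

**Theorem 2.** *There is $L=O((\ell/\varepsilon)^{26})$ such that every $x\in\mathcal X$ has a finitely supported $(\alpha^*,L)$-certificate.*

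Combining the theorems and rescaling $\varepsilon$ gives our main result.

**Corollary 1.** *Problem (1) admits expected ratio $\alpha^*-\varepsilon$ with*
$$O(N\log(N/\varepsilon))+n\cdot\mathrm{poly}(\log n,1/\varepsilon)$$
*component queries. In particular, for $N=1$, the supremum of the ratios achievable with $n\cdot\mathrm{polylog}(n)$ queries equals $\alpha^*$.*

#### 3.2.2. Explicit Algorithms and a Lower Bound

Theorem 2 is proved by a minimax argument and gives no polynomial bound on the time needed to find a certificate. In two cases we can write one down. The first linearizes the double greedy analysis of Buchbinder et al. (2015). The second is the linearized form (Lu et al. 2026) of measured continuous greedy (Feldman et al. 2011).

**Corollary 2.** *With the query bound of Corollary 1 and polynomially many real operations, one can attain ratio $1/2-\varepsilon$ for $k=n$ and ratio $1/\mathrm e-\varepsilon$ for every $k$.*

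Here real operations include one-dimensional root finding. This suffices for the projection in Step 4, whose solution is $\tilde x_e\exp(-\pi/\lambda_{t+1,e})$, clipped to $[\varepsilon k/n,1]$, for a scalar $\pi\ge0$.

**Proof:** By Theorem 1, it is enough to give certificates that can be sampled efficiently.

For $k=n$, put $\iota(y)=\varepsilon\mathbf 1+(1-2\varepsilon)y$, $\tilde F=F\circ\iota$ and $p=\frac14\mathbf 1+\frac12x$. Define

$$
g^0=\int_0^1\nabla\tilde F(tp)\,dt,\qquad g^1=\int_0^1\nabla\tilde F\big(tp+(1-t)\mathbf 1\big)\,dt.
$$

The average gradient along the path $tp+(1-t)o$ lies between $g^1$ and $g^0$. Since $o_e-p_e=o_e(1-p_e)-(1-o_e)p_e$,

$$
\tilde F(o)-\tilde F(p)\le\sum_e\big[o_e(1-p_e)g^0_e-(1-o_e)p_eg^1_e\big].
$$

The right side is affine in $o$. At $o=x$ it equals

$$
\tfrac12\langle g^0,p\rangle-\tfrac12\langle g^1,\mathbf 1-p\rangle-\tfrac12\sum_e(x_e-\tfrac12)^2(g^0_e-g^1_e)
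\le\tilde F(p)-\tfrac12\tilde F(\mathbf 0)-\tfrac12\tilde F(\mathbf 1)\le\tilde F(p).
$$

With Lemma 1(d), this gives

$$
\tilde F(p)+\tfrac12\big\langle(\mathbf 1-p)\odot g^0+p\odot g^1,\ o-x\big\rangle\ge(\tfrac12-\varepsilon)F(o).
$$

Take $L=2/\varepsilon$, $w=\iota(p)$ and $t$ uniform on $[0,1]$. Let $(z,L\omega)$ be $(\iota(tp),(1-2\varepsilon)(\mathbf 1-p))$ or $(\iota(tp+(1-t)\mathbf 1),(1-2\varepsilon)p)$, with equal probability. Then (2) and (3) hold with $\alpha=1/2$.

For general $k$, let $z_t=\mathbf 1-\exp(-tx)$ and $\gamma_t=(\mathbf 1-z_t)\odot\nabla F(z_t)$. Concavity and Lemma 1(d) give

$$
\langle\gamma_t,o\rangle\ge F\big(z_t+(\mathbf 1-z_t)\odot o\big)-F(z_t)\ge\mathrm e^{-t}F(o)-F(z_t).
$$

Also $\langle\gamma_t,x\rangle=\frac d{dt}F(z_t)$. Multiplying by $\mathrm e^{t-1}$ and integrating yields

$$
F(z_1)+\int_\varepsilon^1\mathrm e^{t-1}\langle\gamma_t,o-x\rangle\,dt\ge\frac{1-\varepsilon}{\mathrm e}F(o).
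$$

Take $L=2/\varepsilon^2$, $w=z_1$, $t$ uniform on $[\varepsilon,1]$, $z=z_t$ and $L\omega=(1-\varepsilon)\mathrm e^{t-1}(\mathbf 1-z_t)$. Condition (2) follows from $\varepsilon x_e/2\le z_{t,e}\le\min\{x_e,1-1/\mathrm e\}$. Condition (3) follows because $F(o)\le2\,\mathrm{OPT}$. $\square$

**Proposition 1.** *For large even $n$ and $k\ge n/2$, expected ratio $0.3$ requires $\Omega(N+n/\log n)$ component queries.*

**Proof:** We use a counting argument, as in Li et al. (2022). Let $H$ be a uniformly random set of size $n/2$. Let one uniformly random component be the directed cut function $|S\cap H|\cdot|V\setminus(H\cup S)|$, and let the others be zero. Then $\mathrm{OPT}=n^2/4$.

For fixed $S$, Hoeffding's inequality gives $|S\cap H|\le|S|/2+0.01n$ except with probability $\mathrm e^{-cn}$, for an absolute $c>0$. In that case the two factors sum to at most $0.52n$, so $f(S)\le0.271\,\mathrm{OPT}$.

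A deterministic algorithm with $s$ queries has at most $(n^2+1)^s$ possible outputs. It also sees only zeros with probability at least $1-s/N$. Its output therefore exceeds $0.271\,\mathrm{OPT}$ with probability at most

$$\min\{(n^2+1)^s\mathrm e^{-cn},\ s/N+\mathrm e^{-cn}\}.$$

The same bound holds for randomized algorithms by averaging. Ratio $0.3$ requires it to be at least $0.029$. $\square$

## 4. Main Proof

We state the lemmas for each theorem and then prove the theorem. The lemmas are proved in Appendices B and C.

### 4.1. Proof of Theorem 1

The first lemma finds large marginals of either sign. Nonnegativity is what limits cancellation.

**Lemma 2.** *Let $f$ be submodular with $0\le f\le M$. Fix $R\subseteq V$ and $\theta\in(0,M]$, and put $Z=M+\sum_ef(e\mid R)^+$. There is a procedure, not given $Z$, that with probability at least $1-\delta$ returns all marginals with $|f(e\mid R)|>\theta$ and uses $O(\min\{n,Z/\theta\}\log(n/\delta))$ queries.*

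We call a run of Algorithm 1 *ideal* if it has no budget and all vectors (4) are computed exactly.

**Lemma 3.** *With probability at least $1-2\varepsilon$, Steps 1 and 2 give*

$$
f_i\le M_i\ \text{ for all }i,\qquad F(q\mathbf 1)/2\le k\tau\le3\,\mathrm{OPT}.\tag{5}
$$

*Given (5), with probability at least $1-\varepsilon$ the ideal run satisfies, for every $t$,*

$$
|\hat g_t-g(x_t)|\le2\eta\hat G_t,\qquad\langle\hat G_t,x_t\rangle\le2\,\mathrm{OPT}/\varepsilon.\tag{6}
$$

The next lemma bounds the regret against a comparator that is modified on the ignored coordinates.

**Lemma 4.** *Suppose (5) and (6) hold. For $o\in\mathcal X$, let $o_t$ equal $o$ on $A_t$ and $x_t$ elsewhere. Then*

$$
\frac LJ\sum_{t=1}^J\langle g(x_t),o_t-x_t\rangle\le2\varepsilon\,\mathrm{OPT}.
$$

*Moreover, each element lies outside $A_t$ in at most $\varepsilon J$ iterations.*

**Proof of Theorem 1:** We may assume $\mathrm{OPT}>0$. Let $O$ be an optimal set, and put $o=(1-\varepsilon)\mathbf 1_O+(\varepsilon k/n)\mathbf 1\in\mathcal X$. Consider an ideal run satisfying (5) and (6).

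Each $o_t$ lies in $\mathcal O$, because $o_t\le o+x_t$. By Lemma 4, the average of the $o_t$ is within $2\varepsilon$ of $\mathbf 1_O$ in every coordinate. Applying (F2) to $R\sim o_t$ with $t$ uniform gives

$$\frac1J\sum_tF(o_t)\ge(1-4\varepsilon)\mathrm{OPT}.$$

Now apply (3) to each pair $(x_t,o_t)$ and average. By Lemma 4 and (F1), Step 5 has expected value at least $(\alpha-17\varepsilon)\mathrm{OPT}$.

To count queries, condition on an outcome of Steps 1 and 2 that satisfies (5). Give each sample the nominal cost $\min\{n,Z/\theta\}$, with $Z$ defined from $f_i$, $M_i$ and $R$. Its mean over $\theta$ is at most $(1+\ln n)Z/M_i$.

The quantity $f_i(e\mid R)^+$ is nonincreasing in $R$, and $z\ge q\mathbf 1$. Lemma 1(b), applied to each component at $q\mathbf 1$, therefore gives

$$
\mathbb E\frac Z{M_i}\le1+\frac{F(q\mathbf 1)}{qW}.
$$

By (5) and the definition of $\tau$, we have $W/\tau\ge1/3$ and

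$$
\frac W\tau\Big(1+\frac{F(q\mathbf 1)}{qW}\Big)\le32n+\frac{2k}q=(32+2L)n.
$$

The $JB$ samples thus have expected nominal cost $n\cdot\mathrm{poly}(L,\ell,1/\varepsilon)$. By Markov's inequality, the cost exceeds $1/\varepsilon$ times this bound with probability at most $\varepsilon$.

All calls to Lemma 2 succeed with probability at least $1-\varepsilon$. The actual run then agrees with the ideal run, and Step 4 uses $O(\log(nJB/\varepsilon))$ times the nominal cost. Steps 1 and 2 use $O(N\log(N/\varepsilon)+n/\varepsilon)$ queries. The failure probabilities sum to at most $5\varepsilon$, which proves the theorem. $\square$

### 4.2. Proof of Theorem 2

Fix $x\in\mathcal X$. Let $\mathcal F$ be the set of nonnegative submodular functions with $\mathrm{OPT}\le1$. It is compact by Lemma 1(c). Let $\nu$ be a finitely supported distribution on $\mathcal F\times\mathcal O$. We show that if no test distinguishes $o$ from $x$ under $\nu$, then $\nu$ defines an instance in which a solution of value about $\mathbb E_\nu F(o)$ is hidden from every algorithm.

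Put $a_j=(1-\varepsilon)^j$, and let $K$ be the least integer with $a_K<\varepsilon k/n$. Then $1/\varepsilon\le K=O(\ell/\varepsilon)$. The classes

$$C_j=\{e:a_j<x_e\le a_{j-1}\},\qquad j=1,\dots,K,$$

partition $V$ and satisfy $\sum_ja_j|C_j|\le k$. Set $\kappa=K^{-6}/12$ and $L=c_0K^{26}$, where $c_0$ is a sufficiently large absolute constant.

In the new instance, a fraction $a_j$ of class $j$ will be hidden. A set will be described by $y=(u,v)\in[0,1]^{2K}$, where $u_j$ and $v_j$ are the fractions of ordinary and hidden elements of class $j$ that it contains. Define

$$
m_j=(1-a_j)u_j+a_jv_j,\qquad d_j=v_j-u_j,\qquad T=1+\sum_j\frac{m_j}{a_j},\qquad\sigma_j=\frac{a_jT}{1+a_jT}.
$$

The pair $(m,d)$ is another linear coordinate system, and $\partial_{d_j}$ denotes differentiation in that system. Arguments of $\Phi$ and $\Psi$ below are always written as $(u,v)$.

Let $\xi_1,\dots,\xi_K$ be independent, with a fixed smooth density $\phi$ supported on $[1,2]$. For $e\in C_j$, put

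$$
z_e(y)=(1-2\varepsilon)\big[m_j+(1-\varepsilon)(o_e-x_e)d_j\big]+\kappa\xi_j\sigma_j,
\qquad\Phi(y)=\mathbb E_{\nu,\xi}F(z(y)).\tag{7}
$$

The bracket equals $(1-p_e)u_j+p_ev_j$, where

$$
p_e=a_j+(1-\varepsilon)(o_e-x_e)\in(1-\varepsilon)o_e+[0,\varepsilon]\subseteq[0,1].\tag{8}
$$

Hence $z(y)$ is nondecreasing in $y$ and lies in $[0,1-\varepsilon]^n$. The noise in (7) grows with $T$. This lets us correct small asymmetries even on sets far larger than the budget.

Call a smooth function $\Psi:[0,1]^{2K}\to\mathbb R_{\ge0}$ *balanced* if all its second partial derivatives in $y$ are strictly negative and $\partial_{d_j}\Psi=0$ for every $j$ whenever $d=0$.

**Lemma 5.** *Suppose every test $(z,\omega)$ at $x$ satisfies*

$$
\mathbb E_\nu\langle\omega\odot\nabla F(z),o-x\rangle\le2/L.\tag{9}
$$

*Then there is a balanced $\Psi\ge\Phi$ such that $\Psi\le\Phi+6\kappa K^3T$ whenever $d=0$.*

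**Lemma 6.** *Let $\Psi$ be balanced. Let $\tilde n_j>0$ and $\tilde k$ be rational, with $\sum_ja_j\tilde n_j\le\tilde k\le\sum_j\tilde n_j$. Then*

$$
\max\Big\{\Psi(m,m):m\in[0,1]^K,\ \sum_j\tilde n_jm_j\le\tilde k\Big\}\ge\alpha^*\,\Psi(\mathbf 0,\mathbf 1).
$$

**Proof of Theorem 2:** Consider the zero-sum game in which the maximizer chooses $w\in\mathcal P$ and a test $(z,\omega)$, and the minimizer chooses $(f,o)\in\mathcal F\times\mathcal O$. The payoff is

$$
F(w)+L\langle\omega\odot\nabla F(z),o-x\rangle-\alpha^*F(o).
$$

Both strategy sets are compact, and the payoff is a polynomial. It is therefore bilinear in finitely many moments of the two mixed strategies. By the minimax theorem and Carathéodory's theorem, both players have finitely supported optimal strategies. Since (3) is homogeneous in $f$, it suffices to show that every finitely supported $\nu$ has a response with payoff at least $-11\varepsilon$.

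Lemma 1(c) gives $F(o)\le2$. If some test violates (9), that test has nonnegative payoff with any $w$.

Otherwise, take $\Psi$ from Lemma 5 and apply Lemma 6 with

$$
\tilde n_j=|C_j|+\frac{\varepsilon k}{Ka_j},\qquad\tilde k=(1+\varepsilon)k.
$$

At $y=(\mathbf 0,\mathbf 1)$, equations (7) and (8) give $(1-3\varepsilon)o\le z(y)\le o+2\varepsilon(\mathbf 1-o)$. By Lemma 1(d),

$$
\Psi(\mathbf 0,\mathbf 1)\ge(1-5\varepsilon)\,\mathbb E_\nu F(o)\ge\mathbb E_\nu F(o)-10\varepsilon.
$$

Let $m$ attain the maximum in Lemma 6. The added terms in $\tilde n_j$ force $T\le1+(1+\varepsilon)K/\varepsilon\le2K^2$. The point $z(m,m)$ does not depend on $(f,o)$. It lies in $\mathcal P$ for every $\xi$, because $\sigma_j\le a_jT$ gives

$$
\|z(m,m)\|_1\le(1-2\varepsilon)(1+\varepsilon)k+2\kappa Tk\le k.
$$

Consequently,

$$
\max_{w\in\mathcal P}\mathbb E_\nu F(w)\ge\Phi(m,m)\ge\Psi(m,m)-12\kappa K^5\ge\alpha^*\,\mathbb E_\nu F(o)-11\varepsilon.
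$$

The best $w$, together with $\omega=0$, is the required response. $\square$

## 5. Conclusion

For cardinality-constrained sums of nonnegative submodular functions, $\widetilde O_\varepsilon(N+n)$ component queries come within $\varepsilon$ of every ratio attainable with subexponentially many queries to the sum. We have not determined the value of $\alpha^*$, and the polylogarithmic factors in the general bound are large. It remains open whether optimal certificates can be found in polynomial time, and whether Theorem 2 extends to general matroids.

## References

- Aggarwal V, Lu Y (2026) Online non-monotone DR-submodular maximization beyond 1/e with feasible gradient queries. arXiv:2609.02145.
- Auer P, Cesa-Bianchi N, Freund Y, Schapire R (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Bao Z, Cai D, Chen X, He Y, Zhang C (2026) Nearly optimal submodular sparsification, with and without cardinality constraints. arXiv:2606.20777.
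- Bubeck S, Devanur N, Huang Z, Niazadeh R (2019) Multi-scale online learning: Theory and applications to online auctions and pricing. *JMLR*.
- Buchbinder N, Feldman M (2024) Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*.
- Buchbinder N, Feldman M, Naor J, Schwartz R (2015) A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.*
- Buchbinder N, Feldman M, Schwartz R (2017) Comparing apples and oranges: Query trade-off in submodular maximization. *Math. Oper. Res.*
- Călinescu G, Chekuri C, Pál M, Vondrák J (2011) Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*
- Charikar M, Chen K, Farach-Colton M (2002) Finding frequent items in data streams. *ICALP*.
- Cormode G, Muthukrishnan S (2005) An improved data stream summary: The count-min sketch and its applications. *J. Algorithms*.
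- Feige U, Mirrokni V, Vondrák J (2011) Maximizing non-monotone submodular functions. *SIAM J. Comput.*
- Feldman M, Kuhnle A (2026) The $8/17$ hardness bound, as reported in arXiv:2612.42921.
- Feldman M, Naor J, Schwartz R (2011) A unified continuous greedy algorithm for submodular maximization. *FOCS*.
- Filmus Y, Ward J (2014) Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*
- Li W, Feldman M, Kazemi E, Karbasi A (2022) Submodular maximization in clean linear time. *NeurIPS*.
- Lovász L (1983) Submodular functions and convexity. *Mathematical Programming: The State of the Art*.
- Lu Y, Jadav H, Pedramfar M, Singh R, Aggarwal V (2026) Upper-linearizability of online non-monotone DR-submodular maximization over down-closed convex sets. Preprint.
- Pedramfar M, Aggarwal V (2024) From linear to linearizable optimization. *NeurIPS*.
- Qi B (2022) On maximizing sums of non-monotone submodular and linear functions. *ISAAC*.
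- Rafiey A, Yoshida Y (2022) Sparsification of decomposable submodular functions. arXiv:2201.07289.
- Raghavendra P (2008) Optimal algorithms and inapproximability results for every CSP? *STOC*.
- Schwartzman G (2024) Mini-batch submodular maximization. arXiv:2401.12478.
- Tukan M, Mualem L, Feldman M (2024) Practical 0.385-approximation for submodular maximization subject to a cardinality constraint. *NeurIPS*.
- Vondrák J (2013) Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*
- Zhang Q, Deng Z, Chen Z, Hu H, Yang Y (2022) Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*.

## Appendix A. Proof of Lemma 1

(a) Let $U$ be the union of the sets with negative marginal. Submodularity and nonnegativity give $-f(R)\le f(U\mid R)\le-\sum_jf(U_j\mid R)^-$.

(b) The second inequality is (a) for singletons. Applying (a) to $S\mapsto f(V\setminus S)$ at $V\setminus R$ gives $\sum_{e\in R}f(e\mid R\setminus\{e\})^+\le f(R)$. Its expectation is the first inequality.

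(c) For $z\in\mathcal P$, use (F1). Otherwise let $t=k/\|z\|_1$. Concavity along rays and $F(\mathbf 0)\ge0$ give $tF(z)\le F(tz)\le\mathrm{OPT}$.

(d) Assume $p+p'<1$, since the claim is otherwise trivial. We can generate $R\sim z$ from $O\sim o$ by independently deleting members with probabilities at most $p$ and adding nonmembers with probabilities at most $p'$. Apply (F2) conditionally on $O$. Every threshold in $(p',1-p]$ yields $O$, so $\mathbb E[f(R)\mid O]\ge(1-p-p')f(O)$. $\square$

## Appendix B. Proofs of Section 4.1

### B.1. Proof of Lemma 2

Put $\theta'=\theta/3$ and $s=\lceil16\ln(n^2/\delta)\rceil$. Start with $b=\lceil8M/\theta'\rceil$ and repeat the following steps.

1. If $b\ge n$, query all marginals and stop.
2. Draw $s$ independent, uniformly random maps $V\to[b]$. Query $f(U\mid R)$ for every bucket $U$ of every map.
3. If some map has more than $b/16$ buckets with $f(U\mid R)>\theta'$, double $b$ and repeat.
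4. Otherwise, estimate the marginal of each $e\notin R$ by the median of its $s$ bucket values. Query exactly those elements whose estimate exceeds $2\theta'$ in absolute value, and stop.

By submodularity, each map has at most $Z/\theta'$ buckets with value above $\theta'$. The procedure therefore stops at some $b=O(Z/\theta)$, and the bucket queries number $O(s\min\{n,Z/\theta\})$.

Fix $b$. Let $\pi$ be the probability that a given bucket has value above $\theta'$.

*Case $\pi>1/8$.* The fraction of such buckets lies in $[0,1]$ and has mean above $1/8$. It thus exceeds $1/16$ with probability at least $1/16$. The procedure reaches Step 4 at this $b$ with probability at most $\mathrm e^{-s/16}$.

*Case $\pi\le1/8$.* Fix $e\notin R$ and one map. Let $U'$ be the bucket of $e$ with $e$ removed. The bucket value differs from $f(e\mid R)$ by $f(U'\mid R\cup\{e\})$.

This error is at most $f(U'\mid R)$. Since $U'$ has the law of a given bucket conditioned on omitting $e$, the error exceeds $\theta'$ with probability at most $\pi/(1-1/b)\le1/7$.

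For the other direction, fix the map on $V\setminus\{e\}$. By Lemma 1(a), at most $M/\theta'\le b/8$ buckets have marginal below $-\theta'$ relative to $R\cup\{e\}$. The element $e$ falls into one of them with probability at most $1/8$.

As $1/7+1/8<0.27$, Hoeffding's inequality shows that the median has absolute error above $\theta'$ with probability at most $\mathrm e^{-s/16}$.

A union bound over $b$ and $e$ gives total failure probability at most $n^2\mathrm e^{-s/16}\le\delta$. On success, Step 4 queries every element with $|f(e\mid R)|>\theta$, and only elements with $|f(e\mid R)|>\theta'$. There are at most $Z/\theta'$ of the latter, by Lemma 1(a). $\square$

### B.2. Proof of Lemma 3

By (F3), a uniformly random set has value at least $\max f_i/8$ with probability at least $1/7$. So $f_i\le M_i$ for all $i$ with probability at least $1-\varepsilon$. Moreover, (F3) and Lemma 1(c) give

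$$
W\le8\sum_i\max f_i\le32F(\tfrac12\mathbf 1)\le32(n/k)\mathrm{OPT}.
$$

Let $F_0=F(q\mathbf 1)$ and $\Theta=F_0+Wk/(32n)\le2\,\mathrm{OPT}$. Given Step 1, the estimate $\hat F_0$ has mean $F_0$ and variance at most $\varepsilon WF_0/(32n)\le\varepsilon\Theta^2/4$. By Chebyshev's inequality, $k\tau\in[\Theta/2,3\Theta/2]$ with probability at least $1-\varepsilon$. This proves (5).

Now condition on the history before iteration $t$, and let $G=\mathbb E|X|$. From (2), (4), and Lemma 1(b) for each component,

$$
\langle G,x_t\rangle
\le\mathbb E\bigg[\frac1{1+\|z\|_1/k}\sum_{i,e}\frac{z_e}{1-z_e}|f_i(e\mid R)|\bigg]
\le\mathbb E\,\frac{F(z)/\varepsilon}{1+\|z\|_1/k}\le\frac{\mathrm{OPT}}\varepsilon.
$$

The last step is Lemma 1(c).

We have $|X_e|\le W/\varepsilon$ and $\mathbb EX_e^2\le WG_e/\varepsilon$. By Bernstein's inequality, the sample mean of $X_e$, or of $|X_e|$, has error above $\eta(G_e+\tau)$ with probability at most

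$$2\exp\big(-B\varepsilon\eta^2\tau/(3W)\big)\le\frac{\varepsilon}{2nJ}.$$

Thus, with probability at least $1-\varepsilon$, every iteration satisfies

$$
|\hat g_t-g(x_t)|\le\eta(G+\tau\mathbf 1),\qquad(1-\eta)(G+\tau\mathbf 1)\le\hat G_t\le(1+\eta)(G+\tau\mathbf 1).
$$

Together with $\tau\|x_t\|_1\le3\,\mathrm{OPT}$, these inequalities imply (6). $\square$

### B.3. Proof of Lemma 4

Let $D_t=D_{\lambda_t}(o\,\|\,x_t)$. For $x\in\mathcal X$,

$$o_e\ln(o_e/x_e)-o_e+x_e\le(\ell-1)o_e+x_e.$$

Therefore $D_1\le k\tau\ell\le3\ell\,\mathrm{OPT}$. Also, replacing $\lambda_t$ by $\lambda_{t+1}$ increases $D_t$ by at most $\eta^2\langle c_t,o+x_t\rangle$.

We have $|h_t|\le2c_t$ and $c_t\le\lambda_{t+1}$. The Bregman projection inequality, and $\mathrm e^s\le1+s+s^2$ for $s\le1$, then give

$$
D_{t+1}\le D_t-\eta\langle h_t,o-x_t\rangle+4\eta^2\langle c_t,x_t\rangle+\eta^2\langle c_t,o+x_t\rangle.
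$$

Since $c_t=\hat G_t$ on $A_t$, (6) implies

$$
\begin{aligned}
\langle g(x_t),o_t-x_t\rangle
&\le\langle h_t-3\eta c_t,o-x_t\rangle+2\eta\langle c_t,o+x_t\rangle\\
&\le\frac{D_t-D_{t+1}}\eta+10\eta\langle c_t,x_t\rangle.
\end{aligned}
$$

The bonus has cancelled all terms involving $\langle c_t,o\rangle$. Summing and using (6) again gives the bound

$$L\Big(\frac{3\ell}{\eta J}+\frac{20\eta}\varepsilon\Big)\mathrm{OPT}\le2\varepsilon\,\mathrm{OPT}.$$

Whenever $e\notin A_t$, its scale is multiplied by $1+\beta$. This can happen only while $\lambda_{t,e}<\tau+W/\varepsilon\le(33n/\varepsilon)\tau$. The number of such iterations is at most $1+2\ln(33n/\varepsilon)/\beta\le5\ell/\beta\le\varepsilon J$. $\square$

## Appendix C. Proofs of Section 4.2

### C.1. Proof of Lemma 5

All gradients except those of $F$ are taken in $y=(u,v)$, and constants in $O(\cdot)$ are absolute. Put $\bar m=\sum_jm_j$, and define the strictly positive vector

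$$
r=\sum_j\frac{\nabla m_j}{\sigma_j}=\nabla\bar m+\frac{\nabla T}T.
$$

We bound every unwanted Hessian term by a small multiple of $Trr^\top$, and then cancel these terms with one function of $m$.

**Step 1: the Hessian of $\Phi$.** Equation (7) gives $z_e\le m_j+o_e+x_e+2\kappa a_jT$. Since $|C_j|\le k/a_j$,

$$
\|z\|_1\le k(T-1)+3k+2\kappa Tk\le4kT.\tag{10}
$$

Lemma 1(b,c) now gives $\sum_e(\partial_eF(z))^-\le F(z)/\varepsilon\le4KT$.

The Jacobian of $z(y)$ is nonnegative and $\nabla^2F\le0$. Thus the only term of $\nabla^2\Phi$ that can be positive comes from the curvature of $\sigma_j$. As a function of $T$,

$$0\ge\sigma_j''=-\frac{2a_j^2}{(1+a_jT)^3}\ge-\frac1{2T^2}.$$

Hence

$$
\nabla^2\Phi\le\mathbb E\Big[\sum_j\sum_{e\in C_j}\kappa\xi_j\sigma_j''\,\partial_eF(z)\Big]\nabla T\nabla T^\top
\le\frac{4\kappa K}T\nabla T\nabla T^\top\le4\kappa K\,Trr^\top.\tag{11}
$$

**Step 2: the asymmetry of $\Phi$.** For $\zeta\in\mathbb R^K$, let $\zeta^\uparrow\in\mathbb R^n$ equal $\zeta_j$ on $C_j$. Define the polynomial

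$$
\psi_j(\zeta)=\mathbb E_\nu\sum_{e\in C_j}(o_e-x_e)\,\partial_eF(\zeta^\uparrow).
$$

The derivative $\partial_{d_j}\Phi$ at $d=0$ equals

$$
Q_j(m):=(1-2\varepsilon)(1-\varepsilon)\,\mathbb E_\xi\psi_j(\zeta),
$$

where $\zeta_l=b_l+s_l\xi_l$, $b_l=(1-2\varepsilon)m_l$ and $s_l=\kappa\sigma_l$.

For every $\xi\in[1,2]^K$, the pair

$$
z=\zeta^\uparrow,\qquad\omega=\pm\frac{\kappa}{10(1+a_jT)}\mathbf 1_{C_j}
$$

is a test. Indeed, $z_e\ge\kappa a_K/2\ge q$. For $e\in C_j$, the bounds $x_e\le2a_j$ and (10) give $|\omega_e|x_e(1+\|z\|_1/k)\le\kappa\sigma_j\le z_e$. Therefore (9) implies, throughout the support of $\zeta$,

$$
|\psi_j(\zeta)|\le E_j:=\frac{20(1+a_jT)}{\kappa L}.
$$

To differentiate $Q_j$, we differentiate the density $\prod_ls_l^{-1}\phi((\zeta_l-b_l)/s_l)$ and leave $\psi_j$ fixed. A derivative of this density in $b_l$ or $s_l$ has $L^1$ norm $O(1/s_l)$. A second derivative in parameters with indices $l,l'$ has $L^1$ norm $O(1/(s_ls_{l'}))$. Neither operation enlarges the support. Direct calculation gives

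$$
\frac{|\nabla b_l|}{s_l}\le\frac r\kappa,\qquad
\frac{|\nabla s_l|}{s_l}\le\frac{\nabla T}T\le r,\qquad
\frac{|\nabla^2s_l|}{s_l}\le\frac{\nabla T\nabla T^\top}{T^2}\le rr^\top.
$$

By the chain rule,

$$
|Q_j|\le E_j,\qquad|\nabla Q_j|\le O(K/\kappa)E_j\,r,\qquad|\nabla^2Q_j|\le O(K^2/\kappa^2)E_j\,rr^\top.\tag{12}
$$

**Step 3: removing the asymmetry.** Let $\Delta(y)=\sum_jd_jQ_j(m)$. Then

$$
\nabla^2\Delta=\sum_j\big(d_j\nabla^2Q_j+\nabla d_j\nabla Q_j^\top+\nabla Q_j\nabla d_j^\top\big).
$$

We have $|d_j|\le1$ and $1+a_jT\le2T$. Also $\nabla m_j\ge\varepsilon a_j|\nabla d_j|$, so

$$
(1+a_jT)|\nabla d_j|=\frac{a_jT}{\sigma_j}|\nabla d_j|\le KTr.
$$

Substituting these bounds and (12) gives

$$
|\Delta|\le\frac{40K}{\kappa L}T,\qquad|\nabla^2\Delta|\le O\Big(\frac{K^3}{\kappa^3L}\Big)Trr^\top.
$$

With $\kappa=K^{-6}/12$, $L=c_0K^{26}$ and $c_0$ large enough,

$$
|\Delta|\le\kappa KT,\qquad|\nabla^2\Delta|\le\kappa K\,Trr^\top.\tag{13}
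$$

**Step 4: restoring submodularity.** Define

$$
\Gamma=T\big(K^2-\ln T-\bar m-\bar m^2/2\big).
$$

Since $K\ge10$, $\bar m\le K$ and $\ln T\le\ln((K+1)/a_K)\le K$, we have $T\le\Gamma\le K^2T$. Furthermore,

$$
\nabla^2\Gamma=-\frac{\nabla T\nabla T^\top}T-(1+\bar m)\big(\nabla T\nabla\bar m^\top+\nabla\bar m\nabla T^\top\big)-T\nabla\bar m\nabla\bar m^\top\le-Trr^\top.
$$

Set $\Psi=\Phi-\Delta+6\kappa K\Gamma$. By (11) and (13), $\Psi\ge\Phi\ge0$ and $\nabla^2\Psi\le-\kappa K\,Trr^\top<0$. At $d=0$, we have $\Delta=0$ and $\partial_{d_j}\Psi=Q_j-Q_j=0$, because $\Gamma$ depends only on $m$. The stated upper bound follows from $\Gamma\le K^2T$. $\square$

### C.2. Proof of Lemma 6

We follow the interpolation argument of Vondrák (2013). Constants in this proof may depend on $\Psi$, $a_j$ and $\tilde n_j$.

Write $\bar y=(m,m)$ and $\Xi(y)=\Psi(y)-\Psi(\bar y)$. Since $\Psi$ is balanced, $\Xi$ and its gradient vanish at $d=0$. Taylor's theorem gives $|\Xi|=O(\|d\|^2)$ and $\|\nabla\Xi\|=O(\|d\|)$.

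Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For $\delta\in(0,1)$, put $\chi(y)=\chi_0(\delta\ln\|d\|_2)$, with $\chi=1$ at $d=0$. Its first and second derivatives are $O(\delta/\|d\|)$ and $O(\delta/\|d\|^2)$. Thus the nonnegative function

$$
\hat\Psi(y)=(1-\chi(y))\Psi(y)+\chi(y)\Psi(\bar y)
$$

satisfies

$$
\nabla^2\hat\Psi=(1-\chi)\nabla^2\Psi+\chi\nabla^2[\Psi(\bar y)]+O(\delta).
$$

The linear map $y\mapsto\bar y$ has nonnegative entries and no zero column. By compactness, both Hessians on the right have entries bounded above by a negative constant. Fix $\delta$ small enough that $\nabla^2\hat\Psi\le0$. Then $\hat\Psi(y)=\Psi(\bar y)$ whenever $\|d\|_2\le\mathrm e^{-2/\delta}$, and $\hat\Psi(\mathbf 0,\mathbf 1)=\Psi(\mathbf 0,\mathbf 1)$.

Let $\Lambda\to\infty$ through values for which $\Lambda\tilde n_j$, $\Lambda a_j\tilde n_j$ and $\Lambda\tilde k$ are integers. Take disjoint sets $V_j$ of sizes $\Lambda\tilde n_j$, with cardinality budget $\Lambda\tilde k$. Choose $H_j\subset V_j$ uniformly among subsets of size $a_j|V_j|$, and put $H=\bigcup_jH_j$. Define $f_H(S)=\hat\Psi(y(S))$, where

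$$
u_j(S)=\frac{|S\cap(V_j\setminus H_j)|}{|V_j\setminus H_j|},\qquad v_j(S)=\frac{|S\cap H_j|}{|H_j|}.
$$

This function is nonnegative, and it is submodular because $\nabla^2\hat\Psi\le0$. The set $H$ is feasible and has value $\Psi(\mathbf 0,\mathbf 1)$.

The quantity $m_j(S)=|S\cap V_j|/|V_j|$ does not depend on $H$. Neither does the nonnegative submodular function $f_0(S)=\Psi(m(S),m(S))$. For fixed $S$, we have $d_j=(v_j-m_j)/(1-a_j)$ and $\mathbb Ev_j=m_j$. Hoeffding's inequality for sampling without replacement therefore gives, uniformly in $S$,

$$
\Pr\big[f_H(S)\ne f_0(S)\big]\le\mathrm e^{-\Omega(\Lambda)}.
$$

Consider an algorithm that attains ratio $\alpha$. Fix its randomness and run it on $f_0$. It makes $2^{o(\Lambda)}$ queries. With probability $1-o(1)$ over $H$, the functions $f_H$ and $f_0$ agree on all these queries and on the output. The algorithm then behaves identically on $f_H$.

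Since $\hat\Psi$ is bounded independently of $\Lambda$,

$$
\alpha\,\Psi(\mathbf 0,\mathbf 1)\le\mathbb Ef_H(\text{output})\le\max\Big\{\Psi(m,m):\sum_j\tilde n_jm_j\le\tilde k\Big\}+o(1).
$$

Letting $\Lambda\to\infty$ and taking the supremum over attainable $\alpha$ proves the lemma. $\square$
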